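\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Stochastic ADMM Is Communication-Optimal\\ for Nonsmooth Optimization on Many Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many bits $m$ machines must broadcast in order to minimize the average of their convex Lipschitz functions over the unit ball of $\R^d$ with expected error $\eps$. When $d$ is at least a fixed power of $1/\eps$, the answer is $\Theta(d\min\{1/\eps^2,\sqrt m/\eps\})$ for every $m\ge2$, with no logarithmic factors. The lower bound holds for all randomized interactive protocols with unlimited local computation. It is attained by quantized forms of the stochastic Alternating Direction Method of Multipliers (ADMM). We also obtain tight bounds for strongly convex functions, and the bound $\Theta(d\sqrt{m\kappa}\log(1/\eps))$ for smooth functions with large condition number $\kappa$. Earlier lower bounds with these rates count oracle calls or restrict what the machines may send. Our proof builds a dual certificate from the posterior means along the transcript of an arbitrary protocol.
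\end{abstract}

\section{Introduction}
ADMM \cite{gm75,gm76} owes much of its popularity to problems whose data are spread over many machines \cite{boyd}. Each machine solves a local subproblem, and only a few vectors cross the network. Ouyang, He and Gray \cite{ohg} introduced a stochastic ADMM that looks at one random sample per iteration, and proved an $O(1/\sqrt t)$ rate in objective value and feasibility for nonsmooth convex problems. Later methods keep one multiplier per term of a finite sum and converge faster \cite{suzuki,defazio,spdhg}. Others compress their messages \cite{qsgd,diana,randprox}. All of these work with subgradients or proximal points. A machine that holds its data could do much more: it could send a sketch of its function, a preconditioner, or any other summary. This leaves a basic question. Can any protocol whatsoever communicate less than a stochastic splitting method?

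\subsection{Distributed Setting for Stochastic ADMM}
There are $m\ge2$ machines, and machine $i$ knows a convex function $\theta_i$ on a closed convex set $\X\subseteq\R^d$. The goal is to solve
\begin{equation}\label{eq:problem}
\min_{x\in\X}\ \theta(x)\equiv\E_\xi\,\theta_\xi(x)=\frac1m\sum_{i=1}^m\theta_i(x),
\end{equation}
where $\xi$ is a uniformly random machine. ADMM treats it in the equality-constrained form
\begin{equation}\label{eq:consensus}
\min_{y_i\in\X,\ v\in\R^d}\ \frac1m\sum_{i=1}^m\theta_i(y_i)\quad\text{s.t. } y_i-v=0,\quad i=1,\dots,m.
\end{equation}

We use the \emph{blackboard} model. At each step, the contents of a public board and the public coins determine which machine speaks. That machine appends one bit, an arbitrary measurable function of its input, the board, and the public and its private coins. After at most $B$ bits, the output $\hat x\in\X$ is computed from the board and the public coins. For a class of inputs, $B_*(\eps)$ is the least $B$ for which some protocol has $\E\theta(\hat x)-\min_\X\theta\le\eps$ on every input in the class. Equivalently, the machines talk to a coordinator that has no data, and only their uploads are counted. Our lower bounds therefore also hold when downloads are charged.

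\subsection{Our Contributions}
We determine $B_*(\eps)$ up to absolute constants, jointly in $m$, $d$ and $\eps$, when $d\ge\eps^{-C}$:
\begin{center}
\begin{tabular}{ll}
convex and Lipschitz & $d\min\{1/\eps^2,\ \sqrt m/\eps\}$\\[2pt]
$\mu$-strongly convex and Lipschitz & $d\min\{1/(\mu\eps),\ \sqrt{m/(\mu\eps)}\}$\\[2pt]
smooth, condition number $\kappa\ge Cm$, $\eps\le\kappa^{-2}$ & $d\sqrt{m\kappa}\,\log(1/\eps)$
\end{tabular}
\end{center}

The lower bounds are the main contribution. The closest earlier result is that of Woodworth and Srebro \cite{ws}, who proved these rates, without the factor $d$, for the number of gradient and proximal oracle calls. Lower bounds for distributed methods with polynomial dependence on $1/\eps$ or $\kappa$ have assumed that the iterates stay in a prescribed span \cite{as,kak} or that messages pass through prescribed compressors \cite{hhy,tyurin}.

Much less was known for unrestricted protocols. Tsitsiklis and Luo \cite{tl} posed the problem for two machines and proved a bound of order $d\log(1/\eps)$. For $m$ machines with point-to-point links, the bounds of Alistarh and Korhonen \cite{ak} and Ghadiri et al.\ \cite{ghadiri} for additive error are of order $md$ times a logarithm, and \cite{ak} leaves the dependence on the condition number open. Bounds of order $d^2$ are known for exact or relative-error problems \cite{vww} and for one-way protocols \cite{dks}. The branch $d/\eps^2$ of our result is of the same nature as known bounds for mean estimation \cite{bgmnw} and quantized stochastic oracles \cite{mt}. To our knowledge, the branches containing $\sqrt m$ are new.

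The proof follows the posterior means of the inputs as the board grows. It borrows two ideas. The first is to reveal a few extra scalars so that conditional variances stay small. This is the pinning technique \cite{montanari,eldan}, and a related cleaning of protocols appears in the martingale analysis of Girish, Sinha, Tal and Wu \cite{gstw}. The second is to leave out a machine's own contribution from the vector it acts on, as in message passing \cite{bm}. We combine them with a log-determinant potential and a conservation law for posterior variance.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $x_*$ for a solution of \eqref{eq:problem}. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. For positive definite $n\times n$ matrices we set
\[
D(A',A)\equiv\tr(A^{-1}A')-n-\log\det(A^{-1}A')\ \ge 0,
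\]
the Bregman divergence of $-\log\det$.

\subsection{Assumptions}
Each theorem uses one of the following classes of inputs.
\begin{assumption}\label{as:lip}
$\X$ is the unit ball, and each $\theta_i$ is convex and $1$-Lipschitz on $\X$.
\end{assumption}
\begin{assumption}\label{as:sc}
Assumption \ref{as:lip} holds, and each $\theta_i$ is $\mu$-strongly convex, where $0<\mu\le1/2$.
\end{assumption}
\begin{assumption}\label{as:smooth}
$\X=\R^d$, and each $\theta_i$ is $(1/\kappa)$-strongly convex, has a $1$-Lipschitz gradient, and satisfies $\|\nabla\theta_i(0)\|\le1$.
\end{assumption}

\section{Quantized Stochastic ADMM Algorithm}
Messages are formed by random rounding, as in \cite{qsgd}. Fix $\nu\in(0,1]$. Given $r\in\R^d$, let $l\ge0$ be the least integer with $\|r\|\le4\cdot2^l\nu$. Round each coordinate without bias to a neighboring multiple of $2^l\nu/\sqrt d$, and call the result $\Q(r)$. The total variance is at most $4^l\nu^2/4$, and $2^l\nu<\|r\|/2$ if $l\ge1$. Hence
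\begin{equation}\label{eq:quant}
\E\Q(r)=r,\qquad \E\|\Q(r)\|^2\le\tfrac{17}{16}\|r\|^2+\tfrac14\nu^2,\qquad \|\Q(r)\|\le\tfrac32\|r\|+\nu .
\end{equation}
In grid units, $\Q(r)$ has Euclidean norm at most $5\sqrt d$, so its $\ell_1$ norm is at most $5d$. Writing its coordinates in unary with signs, together with $l$, takes $7d+O(\log(l+2))$ bits.

When $m$ is very large, a sampled machine is unlikely to be seen again and multipliers are not needed. With an empty constraint, the method of \cite{ohg} is the projected stochastic subgradient method. Alg.\ref{alg:sgd} is its quantized form.

\begin{algorithm}[h]
\caption{\textsf{Quantized Stochastic ADMM without multipliers} ($\nu=1$)}\label{alg:sgd}
\begin{algorithmic}
\STATE[0.] Initialize $x_0\in\X$.
\FOR{$k=0,\dots,T-1$}
\STATE[1.] A uniformly random machine $i$ writes $\hat g_k\leftarrow\Q(\theta_i'(x_k))$, where $\theta_i'(x_k)$ is a subgradient of norm at most $1$.
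\STATE[2.] $x_{k+1}\leftarrow\arg\min_{x\in\X}\{\ip{\hat g_k}{x}+\frac\beta2\|x-x_k\|^2\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

When machines are visited repeatedly we use Alg.\ref{alg:admm}. It alternates between the two blocks of \eqref{eq:consensus}, penalizes only the most recently sampled constraint, and takes a half step in the multiplier. With a full multiplier step and no rounding it is Point-SAGA \cite{defazio}. Damping a randomly compressed update is familiar from \cite{diana,randprox}. The vectors $x_k$, $v_k$ and $\lambda_{k,i}$ can all be computed from the board and the public coins.

\begin{algorithm}[h]
\caption{\textsf{Quantized Stochastic ADMM}}\label{alg:admm}
\begin{algorithmic}
\STATE[0.] Initialize $x_0\in\X$ and $\lambda_{0,i}=0$ for all $i$. Write $\bar\lambda_k\equiv\frac1m\sum_i\lambda_{k,i}$.
\FOR{$k=0,\dots,T-1$}
\STATE[1.] $v_k\leftarrow\arg\min_v\{\ip{\bar\lambda_k}{v}+\frac\beta2\|v-x_k\|^2\}=x_k-\bar\lambda_k/\beta$.
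\STATE[2.] Draw $i=\xi_k$ uniformly. Machine $i$ computes $y_{k,i}\leftarrow\arg\min_{y\in\X}\{\theta_i(y)-\ip{\lambda_{k,i}}{y}+\frac\beta2\|y-v_k\|^2\}$ and writes $\hat r_k\leftarrow\Q(y_{k,i}-v_k)$.
\STATE[3.] $x_{k+1}\leftarrow v_k+\hat r_k$ and $\lambda_{k+1,i}\leftarrow\lambda_{k,i}-\frac\beta2\hat r_k$. The other multipliers are unchanged.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For the analysis, define $y_{k,i}$ by Line 2 for every $i$, sampled or not. Put
\[
r_{k,i}\equiv y_{k,i}-v_k,\qquad g_{k,i}\equiv\lambda_{k,i}-\beta r_{k,i},\qquad \bar y_i\equiv\frac1T\sum_{k<T}y_{k,i},\qquad \bar v\equiv\frac1T\sum_{k<T}v_k .
\]

\section{Main Results on Communication Complexity}
All upper bounds for Alg.\ref{alg:admm} come from the following inequality. Here $\E_k$ is the expectation given the first $k$ iterations.

\begin{lemma}\label{lem:step}
Let $x\in\X$, let $\sum_i\lambda_i^*=0$, and set $W_k\equiv\frac\beta2\|x_k-x\|^2+\frac1\beta\sum_i\|\lambda_{k,i}-\lambda^*_i\|^2$. Then
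\[
\frac1m\sum_i\ip{g_{k,i}-\lambda_i^*}{y_{k,i}-x}+\frac\beta8\E_k\|\hat r_k\|^2+\frac{\|\bar\lambda_k\|^2}{2\beta}\le W_k-\E_kW_{k+1}+\frac{\beta\nu^2}4 .
\]
\end{lemma}

All lower bounds come from one random instance. Let $m$ divide $n$, let $\alpha\equiv1/m$, and fix a unit vector $e\in\R^n$. Machine $i$ holds a uniformly random orthogonal projection $P_i$ of rank $\alpha n$ in $\R^n$, independent of the others. For a budget $B$ and a parameter $\sigma\in(0,1/4]$, put
\begin{equation}\label{eq:params}
S\equiv\sum_iP_i,\qquad K\equiv1+\frac B{mn},\qquad \gamma\equiv\frac{(1-\alpha)\sigma^2}{1-\sigma},\qquad N\equiv\max\{m,\,B/n,\,1/\sigma\}.
\end{equation}
Note that $\sigma^2/2\le\gamma\le\sigma/3$. The symbol $\omega$ denotes a \emph{negligible} quantity: a deterministic positive number of size at most $N^Cn^{-c}$, which may change between occurrences. Square roots of negligible quantities, and their products with fixed powers of $N$, are negligible. We always assume $n\ge N^{C}$, with $C$ large enough that each of the finitely many $\omega$ below is at most $1$.

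The next lemma limits what the board can reveal about the instance.

\begin{lemma}\label{lem:main}
There is an absolute constant $C_1\ge1$ with the following property. For every deterministic protocol with $B$ bits there is a finite $\sigma$-field $\F$, with respect to which the board is measurable, such that each of the following holds on an event in $\F$ of probability at least $0.7$.
\begin{enumerate}[(a)]
\item For all $x\in\R^n$,
\[
\ip ex\le\sqrt{C_1K/m}\ \sum_i\E\big[\|P_ix\|\,\big|\,\F\big]+\omega\|x\|.
\]
\item With $\bar S\equiv\E[S\mid\F]$,
\[
\ip e{(\bar S+\gamma I)^{-1}e}\le\frac1{\gamma+\sigma}-\frac{\exp(-C_1\sigma K)}{3\sigma}+\omega .
\]
\end{enumerate}
\end{lemma}

We compare this with the instance itself.

\begin{lemma}\label{lem:res}
$\E\big(\frac1{\gamma+\sigma}-\ip e{(S+\gamma I)^{-1}e}\big)_+\le\omega$.
\end{lemma}

Our main theorem has two parts. The first bounds objective error and feasibility violation together, in the manner of \cite{ohg}. The second shows that no protocol improves on the better of the two algorithms by more than a constant factor.

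\begin{theorem}\label{thm:main}
Let Assumption \ref{as:lip} hold.
\begin{enumerate}[(i)]
\item Alg.\ref{alg:admm} writes at most $7d+C\log(2+T+\log(1/\nu))$ bits per iteration, and for every $\rho>0$,
\[
\E\Big[\frac1m\sum_i\theta_i(\bar y_i)-\theta(x_*)+\frac\rho m\sum_i\|\bar y_i-\bar v\|\Big]\le\frac{\beta\|x_0-x_*\|^2}{2T}+\frac{3m\rho^2}{\beta T}+\frac{\beta\nu^2}4 .
\]
\item For all $m\ge2$, $0<\eps\le c$ and $d\ge\eps^{-C}$,
\[
B_*(\eps)=\Theta\Big(d\,\min\Big\{\frac1{\eps^2},\ \frac{\sqrt m}{\eps}\Big\}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The factor $\sqrt m$ cannot be obtained by dividing the machines into two groups, because two parties can solve the problem with $O(d/\eps)$ bits. The oracle bound of \cite{ws} places $m/2$ two-machine problems on orthogonal subspaces. For bits, that device leaves each pair with only $2d/m$ coordinates and loses a factor of order $m$. In our instance all machines interact, and each of them has to describe vectors in the whole space.
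\end{remark}

\subsection{Extension: Strongly Convex $\theta_i$}
Under strong convexity, restarted versions of the same algorithms are optimal.
\begin{theorem}\label{thm:sc}
Under Assumption \ref{as:sc}, for all $m\ge2$, $0<\eps\le c\mu$ and $d\ge\eps^{-C}$,
\[
B_*(\eps)=\Theta\Big(d\,\min\Big\{\frac1{\mu\eps},\ \sqrt{\frac m{\mu\eps}}\Big\}\Big).
\]
\end{theorem}

\subsection{Extension: Lipschitz Smooth $\theta_i$}
For smooth strongly convex functions Alg.\ref{alg:admm} converges linearly. Its rate per bit is optimal, including the dependence on the condition number.
\begin{theorem}\label{thm:smooth}
Under Assumption \ref{as:smooth}, for all $m\ge2$, $\kappa\ge Cm$, $0<\eps\le\kappa^{-2}$ and $d\ge\eps^{-C}$,
\[
B_*(\eps)=\Theta\big(d\sqrt{m\kappa}\,\log(1/\eps)\big).
\]
The lower bound holds already for quadratic functions.
\end{theorem}

\section{Summary and Future Work}
In high dimension, the cheapest way to solve \eqref{eq:problem} is, up to a constant factor, to sample one machine at a time and let it send a constant number of bits per coordinate. Arbitrary local computation and arbitrary encodings do not improve on this.

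Two questions remain. First, we have not optimized the exponent in $d\ge\eps^{-C}$. Some such condition is necessary, because cutting-plane protocols are cheaper when $d$ is fixed and $\eps\to0$ \cite{tl}. The dependence on $m$ in that regime is not settled here. Second, our upper bounds treat broadcast as free, and we do not know whether they hold without logarithmic loss when downloads are charged.

\section{Appendix}
\subsection{Three Elementary Inequalities}
For symmetric $0\prec P,P'\prec I$ let
\[
\Psi(P',P)\equiv\alpha D(P',P)+(1-\alpha)D(I-P',I-P).
\]
This is the Bregman divergence of $-\alpha\log\det P-(1-\alpha)\log\det(I-P)$. The Hessian of the second term is at least $(1-\alpha)\ge\frac12$ times the identity, so
\begin{equation}\label{eq:frob}
\|P'-P\|_F^2\le4\Psi(P',P).
\end{equation}
The first lemma says that one unit of $\Psi$ costs on the order of $n$ bits.

\begin{lemma}\label{lem:entropy}
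Let $P$ be a uniformly random projection of rank $\alpha n$, and let $\bar P$ be its mean conditioned on an event $\{P\in\mathcal A\}$ of probability $p>0$. Then $0\prec\bar P\prec I$ and $\Psi(\bar P,\alpha I)\le\frac4n\log\frac1p$.
\end{lemma}
\begin{proof}
A fixed nonzero vector almost surely lies in neither the range nor the kernel of $P$, so $0\prec\bar P\prec I$. Realize $P$ as the projection onto the row space of a standard Gaussian $\alpha n\times n$ matrix $Y$. Rotation invariance gives $\E[Y^TY\mid P]=nP$. Put $\Sigma=\bar P/\alpha$, so that $\E[Y^TY\mid P\in\mathcal A]=\alpha n\Sigma$. Let $L(Y)$ be the likelihood ratio of independent $\mathcal N(0,\Sigma)$ rows to independent $\mathcal N(0,I)$ rows. Since $\E[L\mid P\in\mathcal A]\le1/p$, Jensen's inequality gives
\[
\log\frac1p\ge\E[\log L\mid P\in\mathcal A]=\frac{\alpha n}2(\tr\Sigma-n-\log\det\Sigma)=\frac{\alpha n}2D(\bar P,\alpha I).
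\]
Apply the same argument to $I-P$ and add the two bounds.
\end{proof}

\begin{lemma}\label{lem:schur}
For $A,A'\succ0$ and any vector $u$,
\[
\|A^{-1/2}(A'-A)u\|^2\le2\max\{\ip u{Au},\ip u{A'u}\}\,D(A',A).
\]
\end{lemma}
\begin{proof}
By a congruence and a scaling, assume that $A=I$ and that $u$ is the first basis vector. Write $A'=\left(\begin{smallmatrix}a&b^T\\ b&H\end{smallmatrix}\right)$. The left side is $(a-1)^2+\|b\|^2$. By the Schur complement formula,
\[
D(A',I)=(a-1-\log a)+\frac{\|b\|^2}a+D\big(H-bb^T/a,\,I\big).
\]
The last term is nonnegative, and $a-1-\log a\ge(a-1)^2/(2\max\{a,1\})$.
\end{proof}

The third lemma concerns $m$ positive numbers. At each step one of them gives up some mass, and the others receive equal shares of it.

\begin{lemma}\label{lem:share}
Let $s\in[3/4,1]$. Let $z_1(t),\dots,z_m(t)$ be positive for $0\le t\le\tau$ and equal at $t=0$, with sum $Z(t)$. Suppose that at step $t$ the number $z_{i_t}$ decreases by $h_t\ge0$ and each other number increases by $s^2h_t/(m-1)$. Then
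\[
\sum_{t=1}^\tau\frac{h_t}{Z(t-1)}\le\frac{26}m\sum_{t=1}^\tau\frac{h_t}{z_{i_t}(t-1)} .
\]
\end{lemma}
\begin{proof}
Let $U=\sum_j\sqrt{z_j}/\sqrt{mZ}$. Then $U\le1$ always and $U(0)=1$. Consider one step, with $i=i_t$, $h=h_t$ and primes on the new values. We have $Z'\le Z$ and $\sqrt{z_i'}\ge\sqrt{z_i}-h/\sqrt{z_i}$. By convexity of $z\mapsto z^{-1/2}$ and $\sum_{j\ne i}z_j'\le Z$,
\[
\sum_{j\ne i}\Big(\sqrt{z_j'}-\sqrt{z_j}\Big)\ge\frac{s^2h}{2(m-1)}\sum_{j\ne i}\frac1{\sqrt{z_j'}}\ge\frac{s^2h\sqrt{m-1}}{2\sqrt Z}.
\]
Therefore
\[
U'-U\ge\frac{s^2\sqrt{1-\alpha}}2\cdot\frac hZ-\frac h{\sqrt{mz_iZ}},\qquad\text{and}\qquad \frac{s^2\sqrt{1-\alpha}}2\ge\frac1{\sqrt{26}} .
\]
Let $L$ and $\Lambda$ be the left and right sums in the statement. Summing over $t$ and using Cauchy--Schwarz gives $L/\sqrt{26}\le\sqrt{L\Lambda/m}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:step}}
\begin{proof}
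We drop the index $k$ where possible. Since $x_k=v+\bar\lambda/\beta$, $x_{k+1}=v+\hat r$ and $\E_k\hat r=\frac1m\sum_ir_i$,
\[
\frac\beta2\big(\E_k\|x_{k+1}-x\|^2-\|x_k-x\|^2\big)=-\frac1m\sum_i\ip{g_i-\lambda_i^*}{v-x}+\frac\beta2\E_k\|\hat r\|^2-\frac{\|\bar\lambda\|^2}{2\beta}.
\]
Using $\lambda_i=g_i+\beta r_i$, the expected change in the multiplier part of $W$ is
\[
-\frac1m\sum_i\ip{g_i-\lambda_i^*}{r_i}-\frac\beta m\sum_i\|r_i\|^2+\frac\beta4\E_k\|\hat r\|^2 .
\]
Add the two identities. By \eqref{eq:quant}, $\frac78\E_k\|\hat r\|^2\le\frac1m\sum_i\|r_i\|^2+\frac14\nu^2$, which gives the result.
\end{proof}

\subsection{Proof of Lemma \ref{lem:main}}
We construct vectors $u_i$, determined by the board, such that $\sum_i\E[P_i\mid\F]u_i\approx e$ in case (a). Their squared norms grow when machines reveal parts of the vectors $P_iu_i$. The posterior variances of these $m$ vectors sum to at most about $1$. A machine needs on the order of $n$ bits to reduce its own variance by a constant factor, and the variance it removes passes to the others in equal shares. Lemma \ref{lem:share} then shows that each unit of growth costs on the order of $mn$ bits.

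\begin{proof}
Pad the protocol so that it always writes exactly $B$ bits. We ignore boards of probability zero.

\paragraph{Step 1: extra announcements.}
Let $\eta=64(\log n)/n$. Partition $[-1,1]$ into at most $n$ intervals of length at most $\sqrt\eta$. We extend the protocol as follows. Suppose machine $i_t$ has just written the $t$-th bit. While there are unit vectors $a,b$ such that $\ip a{P_{i_t}b}$ has variance greater than $\eta$ given the extended board, choose such a pair by a fixed rule, and let the machine announce the interval containing $\ip a{P_{i_t}b}$. The original protocol ignores these announcements.

Once $(a,b)$ has been used, every pair with $\|a-a'\|+\|b-b'\|\le\sqrt\eta/2$ has $\ip{a'}{P_{i_t}b'}$ confined to an interval of length $2\sqrt\eta$. Its variance is then at most $\eta$ from that time on. By compactness the number of announcements is bounded, so there are finitely many extended boards.

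Every message is a function of the board and the speaker's input, so every board corresponds to a product set of inputs. Thus the $P_i$ remain independent given the board, and a message changes the conditional law of the speaker's input only.

Let $\F_t$ be generated by the extended board after the $t$-th bit and the announcements following it, and let $\F=\F_B$. Put
\[
\bar P_i(t)=\E[P_i\mid\F_t],\qquad M_i(t)=\bar P_i(t)-\alpha I,\qquad \Delta_t=\bar P_{i_t}(t)-\bar P_{i_t}(t-1).
\]
The speaker $i_t$ is $\F_{t-1}$-measurable, $\E[\Delta_t\mid\F_{t-1}]=0$ and $\|\Delta_t\|\le1$. By construction,
\begin{equation}\label{eq:pinned}
\Var(\ip a{P_ib}\mid\F_t)\le\eta\|a\|^2\|b\|^2\qquad\text{for all } i,t,a,b .
\end{equation}
To see that this also holds at $t=0$, note that for a unit vector $a$ the beta variable $\ip a{P_ia}$ has variance $2\alpha(1-\alpha)/(n+2)\le1/n$, and polarize.

Let $H$ be the entropy of the final extended board and $J$ the expected number of announcements. The chain rule gives $H\le B+J\log n$. The probability of a board is the product of the probabilities of its $m$ factors, so Lemma \ref{lem:entropy} gives
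\[
\E\sum_i\Psi(\bar P_i(B),\alpha I)\le 4H/n .
\]
An announcement lowers the variance of $\ip a{P_ib}$ from more than $\eta$ to at most $\eta/4$. It therefore moves the posterior mean by at least $3\eta/4$ in expected squared Frobenius norm. Martingale increments are orthogonal, so by \eqref{eq:frob},
\[
\tfrac34\eta J\le\E\sum_i\|M_i(B)\|_F^2\le16H/n .
\]
Hence $J\log n\le H/3$ and $H\le2B$. Put $\ell_t=\Psi(\bar P_{i_t}(t),\bar P_{i_t}(t-1))$. Expected Bregman divergences telescope along a martingale, and so
\begin{equation}\label{eq:budget}
\E\sum_t\ell_t\le\frac{8B}n,\qquad \E\sum_t\|\Delta_t\|_F^2\le\frac{32B}n .
\end{equation}

\paragraph{Step 2: the certificate.}
Take $s=1$ for part (a) and $s=1-\sigma$ for part (b), and let $\tilde s=s/(1-\alpha)\le2$. Define vectors $w_i(t)$ and $u_i(t)$ by $w_i(0)=0$ and
\begin{equation}\label{eq:cert}
u_i(t)=e-\tilde s\sum_{j\ne i}w_j(t),\qquad w_i(t)=w_i(t-1)+\mathbf 1_{\{i_t=i\}}\,\Delta_tu_i(t-1).
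\end{equation}
In particular, $u_i$ does not change when machine $i$ speaks. Put
\[
h_t=\|\Delta_tu_{i_t}(t-1)\|^2,\qquad q_i(t)=\sum_{t'\le t,\ i_{t'}=i}h_{t'},\qquad Q(t)=\sum_iq_i(t).
\]

The state $X_t=(M_i(t),w_i(t))_{i\le m}$ is a martingale starting at zero. Give it the norm $\|X\|^2=\sum_i(\|M_i\|_F^2+\|w_i\|^2)$. Let $\tau$ be the first time at which $\|X_t\|^2>10^5N$, or $B$ if there is no such time. Since $\|\Delta_t\|\le1$, all $\|w_i(t)\|$ and $\|u_i(t)\|$ are at most $N^C$ for $t\le\tau$. With \eqref{eq:budget} this gives $\E\|X_\tau\|^2\le N^C$.

\paragraph{Step 3: increments are nearly orthogonal to the current state.}
\begin{claim}\label{cl:frozen}
Let $A(X)$ be a matrix with $n$ columns and $v(X)$ a vector in $\R^n$. Suppose that on the ball $\|X\|^2\le10^5N$ both are bounded by $N^C$ and $N^C$-Lipschitz, in Frobenius norm. Then for each $i$,
\[
\E\sum_{t\le\tau,\ i_t=i}\|A(X_{t-1})\,\Delta_t\,v(X_{t-1})\|^2\le\omega .
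\]
\end{claim}
To prove this, let $\zeta=\eta^{1/4}$ and $\tau_0=0$. Let $\tau_{l+1}$ be the first $t>\tau_l$ with $\|X_t-X_{\tau_l}\|>\zeta$, capped at $\tau$. The increments $X_{\tau_{l+1}}-X_{\tau_l}$ are orthogonal. So the expected number of $l$ with $\tau_l<\tau$ is at most $1+\E\|X_\tau\|^2/\zeta^2$.

For such an $l$, write $A=A(X_{\tau_l})$ and $v=v(X_{\tau_l})$. If $\tau_l<t\le\tau_{l+1}$, then $\|X_{t-1}-X_{\tau_l}\|\le\zeta$, and hence
\[
\|A(X_{t-1})\Delta_tv(X_{t-1})\|^2\le2\|A\Delta_tv\|^2+N^C\zeta^2\|\Delta_t\|_F^2 .
\]
By orthogonality of increments, and by \eqref{eq:pinned} applied to each row of $A$,
\[
\E\Big[\sum_{t>\tau_l,\ i_t=i}\|A\Delta_tv\|^2\,\Big|\,\F_{\tau_l}\Big]\le\E\big[\|A(P_i-\bar P_i(\tau_l))v\|^2\,\big|\,\F_{\tau_l}\big]\le\eta\|A\|_F^2\|v\|^2 .
\]
Sum over $l$ and use \eqref{eq:budget}. The total is at most $N^C(\eta+\eta/\zeta^2+\zeta^2)$, which is negligible. This proves the claim.

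Consider the processes
\[
\ip e{w_j},\qquad \ip{w_j}{w_{j'}}-\mathbf 1_{\{j=j'\}}q_j,\qquad M_ju_j-w_j .
\]
They start at zero. By \eqref{eq:cert}, when machine $i$ speaks each increment is either zero or a multiple, by a factor of size at most $2$, of one of
\[
\ip e{\Delta_tu_i},\qquad\ip{w_j}{\Delta_tu_i},\qquad\ip{w_{j'}}{\Delta_tu_i},\qquad M_j\Delta_tu_i ,
\]
with the state evaluated at time $t-1$. In particular, $M_ju_j-w_j$ does not change if $i=j$, and changes by $-\tilde sM_j\Delta_tu_i$ otherwise. These processes are therefore martingales. By Claim \ref{cl:frozen} and Doob's inequality, their maximal squared norms up to time $\tau$ have negligible expectation.

At step $t$, write $\bar P$, $M$, $u$ for $\bar P_{i_t}$, $M_{i_t}$, $u_{i_t}$ at time $t-1$. Put $u'=(I-\bar P)u$ and $u''=\bar Pu$. Claim \ref{cl:frozen} also shows that
\[
\mathcal E\equiv\sum_{t\le\tau}\Big(\|M\Delta_tu'\|^2+\ip{u'}{\Delta_tu'}^2+\ip{u''}{\Delta_tu''}^2\Big)
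\]
has negligible expectation.

Now apply Markov's inequality three times, each with failure probability $0.1$: to the sum of all these errors, to $\sum_t\ell_t$, and to $\sum_i\|M_i(\tau)\|_F^2$. We obtain an event $\G\in\F$ of probability at least $0.7$ on which
\begin{equation}\label{eq:good}
\mathcal E\le\omega,\qquad\sum_t\ell_t\le\frac{80B}n,\qquad\sum_i\|M_i(\tau)\|_F^2\le\frac{320B}n,
\end{equation}
and on which, for all $i,j$ and all $t\le\tau$,
\begin{equation}\label{eq:orth}
|\ip e{w_i}|\le\omega,\qquad|\ip{w_i}{w_j}-\mathbf 1_{\{i=j\}}q_i|\le\omega,\qquad\|\bar P_iu_i-\alpha u_i-w_i\|\le\omega .
\end{equation}
The rest of the proof is deterministic and takes place on $\G$.

\paragraph{Step 4: conservation of variance.}
Write $\approx$ for equality up to $\omega$. By \eqref{eq:cert} and \eqref{eq:orth}, $\ip{u_i}{w_i}\approx0$ and $\|u_i\|^2\approx1+\tilde s^2(Q-q_i)$. Hence
\begin{equation}\label{eq:energy}
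\ip{u_i}{\bar P_iu_i}\approx\alpha\big(1+\tilde s^2(Q-q_i)\big),\qquad
\|\bar P_iu_i\|^2\approx\alpha^2\big(1+\tilde s^2(Q-q_i)\big)+q_i .
\end{equation}
Because $P_i^2=P_i$, the total posterior variance of $P_iu_i$ is $V_i\equiv\ip{u_i}{(\bar P_i-\bar P_i^2)u_i}\ge0$. Subtracting the two relations in \eqref{eq:energy} gives
\[
V_i\approx\delta_i\equiv\alpha(1-\alpha)+\frac{s^2}{m-1}(Q-q_i)-q_i .
\]
We can thus fix a negligible $\omega_1$ such that $z_i\equiv\delta_i+\omega_1$ satisfies
\begin{equation}\label{eq:z}
z_i(t)>V_i(t)+\sqrt{\mathcal E}+2m^2\mathcal E\qquad\text{for all $i$ and all $t\le\tau$.}
\end{equation}
The numbers $z_i$ are positive and evolve exactly as in Lemma \ref{lem:share}. Their sum is
\begin{equation}\label{eq:Z}
Z(t)=1-\alpha+m\omega_1-(1-s^2)Q(t)\le2 .
\end{equation}

\paragraph{Step 5: the cost of a step.}
Fix $t\le\tau$ and let $z=z_{i_t}(t-1)$. Both $\ip{u'}{\bar Pu'}$ and $\ip{u''}{(I-\bar P)u''}$ are at most $V_{i_t}(t-1)$. By \eqref{eq:z}, both are at most $z$, and they remain so when $\bar P$ is replaced by $\bar P+\Delta_t$ with $u',u''$ held fixed. Lemma \ref{lem:schur} and $I-\bar P\preceq I$ give
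\[
\|\bar P^{-1/2}\Delta_tu'\|^2\le2z\,D(\bar P+\Delta_t,\bar P),\qquad\|\Delta_tu''\|^2\le2z\,D(I-\bar P-\Delta_t,I-\bar P).
\]
Moreover $I\preceq2\alpha\bar P^{-1}+m^2M^2$. Indeed, the first term suffices on eigenvalues of $\bar P$ up to $2\alpha$, and the second on larger ones. Since $u=u'+u''$ and $1-\alpha\ge\frac12$,
\[
h_t\le2\|\Delta_tu'\|^2+2\|\Delta_tu''\|^2\le8z\,\ell_t+2m^2\|M\Delta_tu'\|^2 .
\]
Divide by $z$, sum, and use \eqref{eq:good} and \eqref{eq:z}:
\[
\sum_{t\le\tau}\frac{h_t}{z_{i_t}(t-1)}\le\frac{640B}n+1\le640\,mK .
\]
Lemma \ref{lem:share} and \eqref{eq:Z} now give
\begin{equation}\label{eq:progress}
\sum_{t\le\tau}\frac{h_t}{Z(t-1)}\le17000K,\qquad Q(\tau)\le34000K .
\end{equation}
Since $K\le N$, it follows from \eqref{eq:good} and \eqref{eq:orth} that $\|X_\tau\|^2<10^5N$. Hence $\tau=B$. From now on all quantities are evaluated at time $B$.

\paragraph{Step 6: conclusion.}
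Let $w=\sum_iw_i$. Summing the last relation in \eqref{eq:orth} over $i$ gives
\begin{equation}\label{eq:feasible}
\Big\|\sum_i\bar P_iu_i-e-(1-s)w\Big\|\le\omega .
\end{equation}

(a) Here $s=1$. By \eqref{eq:energy} and \eqref{eq:progress}, $\ip{u_i}{\bar P_iu_i}\le C_1K/m$ for a large enough $C_1$. By \eqref{eq:feasible} and Cauchy--Schwarz, every unit vector $x$ satisfies
\[
\ip ex\le\sqrt{C_1K/m}\,\sum_i\ip x{\bar P_ix}^{1/2}+\omega .
\]
The variable $\|P_ix\|^2=\ip x{P_ix}$ has conditional mean $\ip x{\bar P_ix}$ and, by \eqref{eq:pinned}, conditional variance at most $\eta$. Using $\sqrt a\le\sqrt b+\sqrt{|a-b|}$ we get $\ip x{\bar P_ix}^{1/2}\le\E[\|P_ix\|\mid\F]+\eta^{1/4}$. This proves (a).

(b) Here $s=1-\sigma$. We have $Z(t)/Z(t-1)=1-(1-s^2)h_t/Z(t-1)$, where $h_t\le Z(t-1)$ and $1-s^2\le2\sigma\le\frac12$. Also $1-a\ge\exp(-2a)$ for $a\in[0,\frac12]$. So for $C_1\ge68000$, \eqref{eq:Z} and \eqref{eq:progress} give
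\[
\delta\equiv1-\alpha-(1-s^2)Q\ge(1-\alpha)\exp(-C_1\sigma K)-\omega .
\]
Put $u_0=e/\sigma-(\sigma/\gamma)w$ and $b=\sum_{i\ge1}\bar P_iu_i+\gamma u_0$. By \eqref{eq:feasible}, $\|b-(1+\gamma/\sigma)e\|\le\omega$. Completing the square in each term shows that
\[
\ip b{(\bar S+\gamma I)^{-1}b}=\max_x\big\{2\ip bx-\ip x{(\bar S+\gamma I)x}\big\}\le\sum_{i\ge1}\ip{u_i}{\bar P_iu_i}+\gamma\|u_0\|^2 .
\]
By \eqref{eq:orth}, \eqref{eq:energy} and $\sigma^2/\gamma=s/(1-\alpha)$, the right side equals, up to $\omega$,
\[
1+\frac\gamma{\sigma^2}+\frac{s(1+s)}{1-\alpha}Q=\frac{\gamma+\sigma}{\sigma^2}-\frac{s\,\delta}{\sigma(1-\alpha)} .
\]
Replacing $b$ by $(1+\gamma/\sigma)e$ on the left costs another $\omega$. Divide by $(1+\gamma/\sigma)^2$ and use $s\sigma/(\gamma+\sigma)^2\ge1/(3\sigma)$. This proves (b).
\end{proof}

\subsection{Proof of Lemma \ref{lem:res}}
\begin{proof}
This is the standard invariance argument for sums of randomly rotated matrices \cite{pv}. Let $P_i$ project onto the first $\alpha n$ columns of a Haar matrix $O_i\in SO(n)$. Put
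\[
G=(S+\gamma I)^{-1},\qquad g=\tfrac1n\tr G,\qquad\pi_i=\tfrac1n\tr(P_iG).
\]
We use concentration of measure in the following form \cite[Theorem 5.17]{meckes}: an $L$-Lipschitz function of independent Haar matrices in $SO(n)$, with respect to the Frobenius metric, has variance at most $CL^2/n$. Since $\|G\|\le1/\gamma$, the functions $g$, $\pi_i$ and $\ip e{Ge}$ are $N^C$-Lipschitz. Their variances are therefore negligible. By rotation invariance $\E\ip e{Ge}=\E g$, so it suffices to show that $\E g\ge1/(\gamma+\sigma)-\omega$.

Take a column $a$ of $O_1$ in the range of $P_1$ and a column $b$ in its kernel. Rotating these two columns in their plane preserves the law of $O_1$. At angle zero, the first two derivatives of $P_1$ are $ab^T+ba^T$ and $2(bb^T-aa^T)$. The second derivative of $\E\log\det(S+\gamma I)$ vanishes, which gives
\[
\E\big[\ip b{Gb}-\ip a{Ga}-\ip a{Ga}\ip b{Gb}\big]=\E\ip a{Gb}^2\ge0 .
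\]
Summing over all such pairs and dividing by $n^2$ yields $\E[\alpha g-\pi_1-\pi_1g+\pi_1^2]\ge0$.

Let $p=1-\gamma\E g\in[0,1]$. Since $\sum_i\pi_i+\gamma g=1$, symmetry gives $\E\pi_1=\alpha p$. The variances are negligible, so
\[
f(p)\equiv\frac{(1-p)^2}\gamma-p+\alpha p^2\ge-\omega .
\]
By \eqref{eq:params}, $f$ vanishes at $p_*=\sigma/(\gamma+\sigma)$. The function $-p+\alpha p^2$ is nonincreasing on $[0,1]$. So if $p>p_*$, then
\[
f(p)\le\frac{(1-p)^2-(1-p_*)^2}\gamma\le-\frac{p-p_*}{\gamma+\sigma}.
\]
Hence $p\le p_*+\omega$, and $\E g=(1-p)/\gamma\ge1/(\gamma+\sigma)-\omega$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
$(i)$ Optimality in Line 2 gives $\theta_i(y_{k,i})-\theta_i(x_*)\le\ip{g_{k,i}}{y_{k,i}-x_*}$. Sum Lemma \ref{lem:step} over $k$, with $x=x_*$ and $\lambda_i^*=0$, and use convexity:
\begin{equation}\label{eq:summed}
T\,\E\Big[\frac1m\sum_i\theta_i(\bar y_i)-\theta(x_*)\Big]+\frac1\beta\sum_i\E\|\lambda_{T,i}\|^2+\frac\beta8\sum_k\E\|\hat r_k\|^2\le\frac\beta2\|x_0-x_*\|^2+\frac{T\beta\nu^2}4 .
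\end{equation}
Let $R_i=\sum_k(\mathbf 1_{\{\xi_k=i\}}\hat r_k-r_{k,i}/m)$. The summands are martingale differences, so $\sum_i\E\|R_i\|^2\le\sum_k\E\|\hat r_k\|^2$. By Line 3, $\frac Tm(\bar y_i-\bar v)=-\frac2\beta\lambda_{T,i}-R_i$. Young's inequality gives
\[
\frac{\rho T}m\|\bar y_i-\bar v\|\le\frac1\beta\|\lambda_{T,i}\|^2+\frac\beta8\|R_i\|^2+\frac{3\rho^2}\beta .
\]
Sum over $i$ and combine with \eqref{eq:summed} to obtain the stated bound.

For the message length, let $U_k=\|x_k\|+\max_i\|\lambda_{k,i}\|/\beta$. Then $\|r_{k,i}\|\le U_k+1$, and \eqref{eq:quant} gives $U_{k+1}\le5(U_k+1)$. So the level of the quantizer always satisfies $l\le C(T+\log(1/\nu))$.

\medskip\noindent$(ii)$ \emph{Upper bound.} Suppose that $\E\|x_0-x_*\|^2\le D_0^2$. In $(i)$ take $\rho=1$, $\beta=\sqrt m/D_0$ and $\nu=\min\{1,D_0\}/\sqrt T$. Output the projection $\hat x$ of $\bar v$ onto $\X$, so that $\theta_i(\hat x)\le\theta_i(\bar y_i)+\|\bar y_i-\bar v\|$.

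For Alg.\ref{alg:sgd}, output the average of $x_0,\dots,x_{T-1}$. Since $\E\|\hat g_k\|^2\le2$, the usual subgradient bound \cite{njls} gives error at most $\beta D_0^2/(2T)+1/\beta$. Take $\beta=\sqrt T/D_0$. The better of the two algorithms then has
\begin{equation}\label{eq:rate}
\E\theta(\hat x)-\theta(x_*)\le D_0\min\Big\{\frac2{\sqrt T},\frac{4\sqrt m}T\Big\}.
\end{equation}
With $x_0=0$ and $D_0=1$, it suffices to take $T=O(\min\{1/\eps^2,\sqrt m/\eps\})$. Each iteration costs $O(d)$ bits.

\medskip\noindent\emph{Lower bound.} First take $m$ dividing $n$ and a budget $B$. Set $\sigma=1/(8C_1K)$ and
\[
\phi_i(x)=\frac14\Big(\|P_ix\|-\frac{\ip ex}{\sqrt{C_1Km}}\Big),\qquad\phi=\frac1m\sum_i\phi_i .
\]
These functions are convex, positively homogeneous and $\frac12$-Lipschitz.

Let $\Gamma=\ip e{(S+\gamma I)^{-1}e}$. Since $1/(\gamma+\sigma)\ge6C_1K$, Lemma \ref{lem:res} shows that $\Gamma\ge4C_1K$ with probability at least $0.9$. The vector $x=\sqrt{\gamma/\Gamma}\,(S+\gamma I)^{-1}e$ satisfies $\ip x{Sx}+\gamma\|x\|^2=\gamma$. Thus $\|x\|\le1$, $\frac1m\sum_i\|P_ix\|\le\sqrt{\gamma/m}$ and $\ip ex=\sqrt{\gamma\Gamma}$. With probability at least $0.9$, therefore,
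\begin{equation}\label{eq:opt}
\min_{\|x\|\le1}\phi(x)\le-\frac14\sqrt{\frac\gamma m}\le-\chi,\qquad\chi\equiv\frac{c_0}{K\sqrt m},
\end{equation}
where $c_0>0$ is an absolute constant.

Now fix all the coins of a protocol. Its output $\hat x$ is $\F$-measurable and lies in the unit ball. On the event $\G$ of Lemma \ref{lem:main}(a), we have $\E[\phi(\hat x)\mid\F]\ge-\omega$. The error is always nonnegative, and $\min\phi\le0$. Hence
\begin{equation}\label{eq:err}
\E[\phi(\hat x)-\min\phi]\ge\E[\mathbf 1_\G\,\phi(\hat x)]-\E[\mathbf 1_\G\min\phi]\ge0.6\chi-\omega\ge\chi/2 ,
\end{equation}
provided $n\ge N^C$. Averaging over the coins gives the same bound for randomized protocols.

For general $m$ and $d$, set $\eps'=4\eps$ and
\[
m'=\min\big\{m,\ \lfloor c_0^2/(2\eps')^2\rfloor\big\}\ge2 .
\]
Let $n\ge d/2$ be the largest multiple of $m'$ not exceeding $d$. Build the instance above for $m'$ machines on the first $n$ coordinates. Give each of its functions to $\lfloor m/m'\rfloor$ of the $m$ machines, and give the zero function to the rest. The objective is then $\vartheta\phi$ with $\vartheta\in[\frac12,1]$, and the $m'$ machines can simulate any protocol for the $m$ machines at the same cost.

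We may assume $B\le d/\eps^2$, since otherwise there is nothing to prove. Then $N\le C/\eps^2$, so $d\ge\eps^{-C}$ implies $n\ge N^C$. By \eqref{eq:err}, expected error at most $\eps$ forces $\chi\le\eps'$, that is, $K\ge c_0/(\eps'\sqrt{m'})\ge2$. Consequently
\begin{equation}\label{eq:final}
B=(K-1)m'n\ge\frac{c_0n\sqrt{m'}}{2\eps'}\ge c\,d\min\Big\{\frac1{(\eps')^2},\frac{\sqrt m}{\eps'}\Big\},
\end{equation}
as claimed.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sc}}
\begin{proof}
For the upper bound we restart, resetting the multipliers each time. Suppose the current output has expected error at most $\eps_j=2^{-j}$, as $x_0=0$ does for $j=0$. Strong convexity lets us take $D_0^2=2\eps_j/\mu$ in \eqref{eq:rate}. Then
\[
O\Big(\min\Big\{\frac1{\mu\eps_j},\sqrt{\frac m{\mu\eps_j}}\Big\}\Big)
\]
iterations halve the error bound. The new starting point can be computed from the board, so a restart needs no communication. The costs grow geometrically, and their sum has the stated order.

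For the lower bound, use the preceding construction with $\eps'=6\sqrt{\mu\eps}$, and add $\frac\mu2\|x\|^2$ to every machine's function. Assumption \ref{as:sc} holds. We may assume $B\le d/(\mu\eps)\le d/\eps^2$, so that $\omega\le\eps$ below.

On $\G$ we still have $\E[\theta(\hat x)\mid\F]\ge-\omega$. On the event \eqref{eq:opt}, homogeneity gives
\[
\min_\X\theta\le\min_{0\le a\le1}\Big(-\frac{\chi a}2+\frac{\mu a^2}2\Big)\le-\min\Big\{\frac{\chi^2}{8\mu},\frac\mu2\Big\}.
\]
As in \eqref{eq:err}, expected error at most $\eps$ forces $0.6\min\{\chi^2/(8\mu),\mu/2\}\le\eps+\omega\le2\eps$. Since $\eps\le c\mu$, this gives $\chi\le\eps'$. Now \eqref{eq:final} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:smooth}}
\begin{proof}
\emph{Upper bound.} Run Alg.\ref{alg:admm} from $x_0=0$ with $\beta=\sqrt{m/\kappa}$. Apply Lemma \ref{lem:step} with $x=x_*$ and $\lambda_i^*=\nabla\theta_i(x_*)$. Here $g_{k,i}=\nabla\theta_i(y_{k,i})$, so strong monotonicity and cocoercivity give
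\[
\ip{g_{k,i}-\lambda_i^*}{y_{k,i}-x_*}\ge\frac1{2\kappa}\|y_{k,i}-x_*\|^2+\frac12\|g_{k,i}-\lambda_i^*\|^2 .
\]
From $x_k=y_{k,i}-r_{k,i}+\bar\lambda_k/\beta$ and $\lambda_{k,i}=g_{k,i}+\beta r_{k,i}$ we get
\[
W_k\le\frac1m\sum_i\Big[\frac{3\beta}2\|y_{k,i}-x_*\|^2+\frac{2m}\beta\|g_{k,i}-\lambda_i^*\|^2+\Big(\frac32+2m\Big)\beta\|r_{k,i}\|^2\Big]+\frac{3\|\bar\lambda_k\|^2}{2\beta}.
\]
Also $\frac1m\sum_i\|r_{k,i}\|^2\le\E_k\|\hat r_k\|^2$. The left side of Lemma \ref{lem:step} is therefore at least $W_k/T_0$, where
\[
T_0=\max\{3\beta\kappa,\ 4m/\beta,\ 12+16m\}\le C\sqrt{m\kappa}.
\]
It follows that
\[
\E\theta(x_T)-\theta(x_*)\le\E W_T/\beta\le(1-1/T_0)^TW_0/\beta+T_0\nu^2/4 .
\]
We have $\|x_*\|\le\kappa$ and $\|\lambda_i^*\|\le\kappa+1$, so $W_0/\beta\le\kappa^C$. Thus $\nu^2=\eps/T_0$ and $T=O(\sqrt{m\kappa}\log(1/\eps))$ suffice.

For the message length, monotonicity gives $\beta\|r_{k,i}\|\le\|\lambda_{k,i}-\nabla\theta_i(v_k)\|\le\|\lambda_{k,i}\|+\|v_k\|+1$. With $U_k$ as before, $U_{k+1}\le\kappa^C(U_k+1)$. Hence $l\le C(T\log\kappa+\log(1/\nu))$, and each message has $O(d)$ bits.

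\medskip\noindent\emph{Lower bound.} Let $n\ge d/2$ be the largest multiple of $m$ not exceeding $d$, and embed $P_i$ and $e$ in the first $n$ coordinates. Choose $\sigma\in(0,1/4]$ so that $\gamma=2m/\kappa$ in \eqref{eq:params}. This is possible for $\kappa\ge48m$, and $\sqrt{m/\kappa}\le\sigma\le2\sqrt{m/\kappa}$. The functions
\[
\theta_i(x)=\frac14\ip x{P_ix}+\frac{\|x\|^2}{2\kappa}-\frac{\ip ex}{2m}
\]
satisfy Assumption \ref{as:smooth}. Their average is $\frac1{4m}\big(\ip x{(S+\gamma I)x}-2\ip ex\big)$, which is affine in $S$. With the coins fixed, we therefore have
\[
\min\theta=-\frac{\ip e{(S+\gamma I)^{-1}e}}{4m},\qquad\E[\theta(\hat x)\mid\F]\ge-\frac{\ip e{(\bar S+\gamma I)^{-1}e}}{4m}.
\]
Restrict the nonnegative error to the event of Lemma \ref{lem:main}(b), apply Lemma \ref{lem:res}, and average over the coins:
\[
\eps\ge\frac{0.7}{12m\sigma}\exp(-C_1\sigma K)-\omega\ge\frac{\exp(-C_1\sigma K)}{20\kappa}-\omega .
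\]
We may assume $B\le d/\eps$, because $\sqrt{m\kappa}\log(1/\eps)\le1/\eps$. Then $N\le C/\eps$, and $\omega\le\eps$ for $d\ge\eps^{-C}$. So $\exp(-C_1\sigma K)\le40\kappa\eps\le40\sqrt\eps$. For $\kappa\ge Cm$ this gives $K\ge c\sqrt{\kappa/m}\,\log(1/\eps)\ge2$. Hence $B=(K-1)mn\ge c\,d\sqrt{m\kappa}\,\log(1/\eps)$.
\end{proof}

\end{document}
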